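# Decentralized sketching of low-rank matrices without incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $d_1\times d_2$ matrix whose columns are sketched separately, with $L$ random linear measurements each. Srinivasa, Lee, Junge and Romberg proved a uniform guarantee for approximately rank-$r$ matrices in which the error grows with the largest column norm. We give a polynomial-time method whose uniform guarantee involves no column norm, incoherence parameter or condition number. Let $d=d_1+d_2$, let $\sigma$ be the noise level, and suppose that $L\gtrsim r+\log(1+d_2/d_1)$. For all matrices within mixed-norm distance $R$ of rank $r$, the squared error outside $O(rd_1/L)$ columns is $O(\sigma^2rd+\sigma R\sqrt{dd_2}+R^2d/L)$. All three terms and the number of excluded columns are optimal. For incoherent rank-$r$ matrices, this reduces the number of observations needed for squared relative error $\epsilon$ from $O(rd\log^6(d)/\epsilon^2)$ to $O(rd/\epsilon)$. We also give a decoder that needs neither the rank nor the noise level, and that tolerates heavy-tailed sensing vectors and adversarial noise.

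## 1 Introduction

Data collected at the nodes of a network often lie near a common low-dimensional subspace that no node knows. In decentralized sketching, each node compresses its own vector, and a central decoder reconstructs all of the vectors together. Let $x_1,\dots,x_{d_2}$ be the columns of $X_0\in\mathbb R^{d_1\times d_2}$. The decoder receives

$$y_i=S_ix_i+z_i,\qquad i=1,\dots,d_2, \tag{1}$$

where $S_i\in\mathbb R^{L\times d_1}$ has rows $b_{l,i}^\top/\sqrt L$ and $L\le d_1$. We write $\mathcal AX=(S_iXe_i)_{i\le d_2}$ and $d=d_1+d_2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

Throughout, the $b_{l,i}$ are independent, and for some $\beta\in(0,1]$ and all unit vectors $u$,

$$\mathrm E\langle b_{l,i},u\rangle^2\le1,\qquad \mathrm E\min(|\langle b_{l,i},u\rangle|,1)\ge\beta. \tag{2}$$

Some results also assume

$$\mathrm E\exp\langle b_{l,i},u\rangle\le\exp(\gamma^2\|u\|^2/2)\quad\text{for all }u\in\mathbb R^{d_1}. \tag{3}$$

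Standard Gaussian vectors satisfy both conditions with $\beta=1/2$ and $\gamma=1$. The constants $c,C,C_1,C_2$ depend only on $\beta$ and $\gamma$. The constant $C_0$ is sufficiently large and depends only on $\beta$.

### 1.1 Mixed-norm recovery around a low-rank matrix

Srinivasa, Lee, Junge and Romberg [1] used the norms

$$\|X\|_{1\to2}=\max_i\|Xe_i\|,\qquad \|X\|_{\rm mixed}=\min_{X=FW}\|F\|_{\rm F}\|W\|_{1\to2}, \tag{4}$$

and solved least squares over $\kappa(\alpha,R)=\{X:\|X\|_{1\to2}\le\alpha,\ \|X\|_{\rm mixed}\le R\}$. Put $\phi=rd/(Ld_2)$ and $\eta=\sigma\sqrt L/\alpha$. Their main theorem assumes Gaussian sensing vectors, $\mathcal N(0,\sigma^2)$ noise and $R\le\alpha\sqrt r$. It states that, with high probability, all $X_0\in\kappa(\alpha,R)$ satisfy

$$\frac{\|\widehat X-X_0\|_{\rm F}^2}{\alpha^2d_2}\le C\max(1,\eta)\sqrt\phi\,\log^3d. \tag{5}$$

This bound does not vanish for noiseless data of rank $r$, and one large column can make it uninformative. We instead allow the low-rank part of $X_0$ to be arbitrary and measure only the remainder,

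$$\rho_r(X_0)=\min_{\operatorname{rank}X\le r}\|X_0-X\|_{\rm mixed}. \tag{6}$$

The set $\{\rho_r\le R\}$ contains $\kappa(\alpha,R)$ and every rank-$r$ matrix. Its convex hull is the whole space, so it cannot usefully be relaxed to a fixed convex constraint.

Our estimator has two stages. Let $\nu=2\sigma\sqrt L+R/\sqrt r$, and let $k$ be an integer specified below. First we run Algorithm 1 of Section 3 with parameters $(r,2k,\nu)$. It returns a matrix $\widetilde X$ and rejects a few columns, for which we reset $\tilde x_i$ and $y_i$ to zero. Then we solve the semidefinite program

$$\widehat X\in\operatorname*{argmin}_{X-\widetilde X\,\in\,\kappa(C_1\nu,\;C_1\nu\sqrt r)}\ \tfrac12\|y-\mathcal AX\|^2+\lambda\|X\|_*,\qquad\lambda=C_2\sigma\sqrt d. \tag{7}$$

Running times refer to real arithmetic, with eigendecompositions and semidefinite programs solved exactly. "Polynomial" means polynomial in $d$, in $\log(2+\max_i\|y_i\|/\nu)$, and in $\Gamma=\max(1,\max_i\|S_i\|^2)$. Condition (2) gives $\mathrm E\,\Gamma\le1+d_1d_2$.

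### 1.2 Main result

Call a pair of positive integers $(r,k)$ *admissible* if

$$L\ge C_0r,\qquad k\ge C_0\,rd_1/L,\qquad k\ge d_2e^{-L/C_0}. \tag{8}$$

When $L\ge C_0r$, the least admissible $k$ is at most $2C_0rd/L$. It is $O(rd_1/L)$ if also $L\ge2C_0\log(d_2/d_1)$.

**Theorem 1** *Assume (2) and (3), and let the $z_i$ be i.i.d. $\mathcal N(0,\sigma^2I_L)$, independent of the sensing vectors. Let $R>0$, and let $(r,k)$ be admissible with $k\le2C_0rd/L$. With probability at least $1-4e^{-ckL}$, the following holds for all $X_0$ with $\rho_r(X_0)\le R$, even if up to $k$ of the $y_i$ are replaced by arbitrary vectors. The first stage stops in polynomial time, and there is a set $J$ with $|J|\le12k$ such that $\max_{i\notin J}\|\hat x_i-x_i\|\le C\nu$ and*

$$\sum_{i\notin J}\|\hat x_i-x_i\|^2\le C\left(\sigma^2rd+\sigma R\sqrt{dd_2}+\frac{R^2d}{L}\right). \tag{9}$$

In the setting of [1], each column in $J$ costs at most $4\alpha^2$. This gives bounds on the full error.

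**Corollary 1** *In the model of Theorem 1, let $L\ge C_0r$, and project each column of $\widehat X$ onto the ball of radius $\alpha$. With the parameter choices of Section 4.3, the following statements hold.*

*(i) If $R\le\alpha\sqrt r$, then with probability at least $1-4e^{-crd}$, all $X_0\in\kappa(\alpha,R)$ satisfy*

$$\frac{\|\widehat X-X_0\|_{\rm F}^2}{\alpha^2d_2}\le C\min\big(1,\ \phi+\eta\sqrt\phi\big). \tag{10}$$

*(ii) With probability at least $1-4e^{-crd_1}$, all $X_0$ of rank at most $r$ with $\|X_0\|_{1\to2}\le\alpha$ satisfy*

$$\frac{\|\widehat X-X_0\|_{\rm F}^2}{\alpha^2d_2}\le C\min\Big(1,\ \frac{rd_1}{Ld_2}+e^{-L/C_0}+\eta^2\phi\Big). \tag{11}$$

The column-wise part of Theorem 1 holds in much greater generality. Let $\zeta_k$ be the $(k+1)$-th largest of the numbers $\|z_i\|$, with $\zeta_k=0$ for $k\ge d_2$.

**Theorem 2** *Assume only (2), and let $L\ge C_0$. There is a decoder, depending only on $\beta$ and a precision $\varepsilon>0$, with the following property. With probability at least $1-2e^{-d_1}$, for all matrices $X_0$, all vectors $z_1,\dots,z_{d_2}$ and all admissible $(r,k)$,*

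$$\|\hat x_i-x_i\|\le\frac{123}{\beta}\left(\frac{\rho_r(X_0)}{\sqrt r}+\zeta_k+\varepsilon\right)\quad\text{for all but at most }48k\text{ indices }i. \tag{12}$$

*Its running time is polynomial in $d$, $\Gamma$ and $\log(2+\max_i\|y_i\|/\varepsilon)$.*

For the converse, define the *trimmed loss* as the minimum of the left-hand side of (9) over all $J$ with $|J|\le d_2/32$.

**Theorem 3** *Let $L<d_1$, $Ld_2\ge rd$ and $\alpha,R>0$.*

*(a) For any $S_1,\dots,S_{d_2}$, there are matrices $X,X'$ of rank at most $r$, with all columns of norm $\alpha$, such that $\mathcal AX=\mathcal AX'$ and $x_i=-x_i'$ for at least $\min(d_2,rd_1/(2L))$ indices.*

*Under (2) and Gaussian noise, the following also hold for every decoder.*

*(b) For some $X_0$ of rank at most $r$ with $\|X_0\|_{1\to2}\le\alpha$, the trimmed loss is at least $c\min(\alpha^2d_2,\sigma^2rd)$ with probability at least $1/8$.*

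*(c) For some $X_0$ with $\rho_r(X_0)\le R$, the trimmed loss is at least $c(\sigma^2rd+\sigma R\sqrt{dd_2}+R^2d/L)$ with probability at least $1/8$.*

We add some comments on these statements.

- Bound (10) implies (5). It removes the logarithms and, at low noise, replaces $\sqrt\phi$ by $\phi$. The restriction $L\ge C_0r$ loses nothing, since otherwise $\phi>1/C_0$ and both bounds are trivial.
- To bring the left-hand side of (11) below $\epsilon$, it suffices to have $Ld_2\gtrsim d_2(r+\log(1/\epsilon))+r(d_1+\eta^2d)/\epsilon$. Bound (5) requires $\max(1,\eta^2)\,rd\log^6(d)/\epsilon^2$ observations.
- Without noise, one set of $O(rd)$ measurements suffices to recover 99% of the columns of *every* rank-$r$ matrix to *any* precision. The precision affects only the running time.
- By Theorem 3, the right-hand side of (9) is optimal. When $L\ge2C_0\log(d_2/d_1)$, so are (11) and the count $O(rd_1/L)$ of excluded columns. Some term like $d_2e^{-L/C_0}$ is needed in (8), because a random sign matrix $S_i$ annihilates $e_1+e_2$ with probability $2^{-L}$.

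### 1.3 Related work

The strongest earlier uniform bound that we know is due to Lee, Srinivasa, Junge and Romberg [2]. They lowered the power of the logarithm in (5) and proved a lower bound of order $\eta\sqrt\phi$ in a range of parameters. They also noted that their upper bound is suboptimal at low noise and does not give exact recovery.

Nayer and Vaswani [3] obtained linear convergence from roughly $r^2d\log(1/\epsilon)$ measurements. Their analysis was refined in [4] and extended to Byzantine nodes in [5]. These guarantees concern a fixed rank-$r$ matrix with incoherent right singular vectors, and they depend on its condition number.

Model (1) also appears in multi-task regression. Boursier, Konobeev and Flammarion [6] analyzed the nuclear norm with few samples per task. Ding, Du and Fang [7] reached the rate $\sigma^2rd$ up to logarithms for well-conditioned matrices, under an isometry assumption that forces $L\ge d_1$.

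Giving up a few columns in order to dispense with incoherence follows Kelner, Li, Liu, Sidford and Tian [8]. They complete 99% of the rows and columns of a fixed matrix from random entries, and lose a subpolynomial factor because the rank of their iterates grows. Our potential function keeps the effective rank at $O(r)$. The count $rd_1/L$ is familiar from subspace designs [9], of which robust variants are studied in [10]. The form of (12) is modeled on stable sparse recovery [11].

Several of our tools are borrowed. Algorithm 1 combines the shared covariance variable of [12], the log-determinant surrogate of [13], a logarithmic loss as in Tyler's estimator and robust subspace recovery [14, 15], and rank-one steps as in ellipsoidal rounding [16]. We also use the small-ball method [17], the nuclear norm argument of [18], and a selection rule in the style of Lepski [19]. The main new step is (16) below: while too many sketches remain unexplained, one eigenvector computation gives a descent direction.

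## 2 Properties of approximately low-rank matrices under sketching

A *tube of size $s$* is a family of sets

$$\mathcal T(t)=\{w+Fv:\ w\in V,\ \|v\|\le t\},\qquad t\ge0,$$

where $V\subset\mathbb R^{d_1}$ is a subspace with $\dim V\le s$, and $\|F\|_{\rm F}^2\le s$. We set $\mathcal T(\infty)=\mathbb R^{d_1}$. The *effective rank* of $\Sigma\succeq0$ is $\operatorname{er}(\Sigma)=\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)$. Both lemmas of this section are proved in the supplementary material.

**Lemma 1** *Let $t,t'$ be finite.*

*(a) If $\rho_r(X)\le t\sqrt r$, then all columns of $X$ lie in $\mathcal T(t)$ for some tube of size $r$.*

*(b) Given tubes $\mathcal T,\mathcal T'$ of sizes $s,s'$, there is a tube $\mathcal T''$ of size $s+s'$ with $\mathcal T(t)-\mathcal T'(t')\subset\mathcal T''(t+t')$ for all $t,t'$.*

*(c) For a tube of size $s$, there is a matrix $N$ with $\|N\|_{\rm F}^2\le2s$ such that every $x\in\mathcal T(t)$ equals $Nw$ for some $w$ with $\|w\|^2\le\|x\|^2+t^2$. Hence a matrix whose columns lie in $\mathcal T(t)$ and have norm at most $t$ has mixed norm at most $2t\sqrt s$.*

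*(d) If $\operatorname{er}(\Sigma)\le s$, then some tube of size $2s$ satisfies $\Sigma^{1/2}w\in\mathcal T(\|w\|)$ for all $w$.*

*(e) For diagonal $D$, we have $\|MD\|_*\le\|M\|_{\rm mixed}\|D\|_{\rm F}$.*

Given data $(y_i)$, call $X$ an *$s$-fit with radii $t_i\in[0,\infty]$* if some tube of size $s$ satisfies

$$x_i\in\mathcal T(t_i)\quad\text{and}\quad\|y_i-S_ix_i\|\le t_i\qquad\text{for all }i.$$

An infinite radius leaves a column unconstrained. From now on, for a given $r$, put

$$p=720r/\beta^2,\qquad s=34p.$$

**Lemma 2** *Assume (2), and let $(r,k)$ be admissible. There is an event $\mathcal E(r,k)$ of probability at least $1-e^{-\beta^2kL/9}$ on which the following holds. For all data and any two $s$-fits $X,X'$ with radii $t_i,t_i'$,*

$$\|x_i-x_i'\|\le\frac3\beta\,(t_i+t_i')\quad\text{for all but at most }k\text{ indices }i. \tag{13}$$

It therefore suffices to compute any fit with small radii.

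## 3 Polynomial-time algorithm for finding a fit

Fix parameters $(r,k,\nu)$, and divide the data by $\nu$. For $\Sigma\succeq0$, define

$$Q_i=I+S_i\Sigma S_i^\top,\quad a_i=Q_i^{-1}y_i,\quad g_i=S_i^\top a_i,\quad\tilde x_i=\Sigma g_i,\quad q_i=\langle a_i,y_i\rangle.$$

Then

$$y_i-S_i\tilde x_i=a_i,\qquad q_i=\|a_i\|^2+\|\Sigma^{1/2}g_i\|^2. \tag{14}$$

By Lemma 1(d), $\widetilde X$ is a $2\operatorname{er}(\Sigma)$-fit with radii $\sqrt{q_i}$. So we seek a $\Sigma$ of effective rank $O(r)$ for which most $q_i$ are bounded.

### 3.1 Log-determinant based algorithm

Let

$$K=4k,\qquad\delta=\frac1{16pd_2\Gamma^2},\qquad\Theta=\Big\{\theta\in[0,1]^{d_2}:\sum_i\theta_i=K\Big\}.$$

Write $T=(I+\Sigma)^{1/2}$ and $\ell_i=\log(1+q_i)$.

---

**Algorithm 1** Parameters $(r,k,\nu)$

Start from $\Sigma=0$. While more than $K$ indices have $q_i>16$, take one of the following steps.

- *Shrink.* If $\operatorname{er}(\Sigma)>16p$, set $\Sigma\leftarrow(1-\delta)\Sigma$.
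- *Grow.* Otherwise, let $\theta$ be the Euclidean projection of $\ell$ onto $\Theta$, and let $u$ be a top unit eigenvector of
$$H=\sum_i\frac{\theta_i}{1+q_i}\,Tg_ig_i^\top T.$$
Set $\Sigma\leftarrow\Sigma+\delta\,Tuu^\top T$.

Return the columns $\nu\Sigma g_i$, and reject the indices with $q_i>16$.

---

**Lemma 3** *The following statements refer to the original scale of the data.*

*(a) Whenever Algorithm 1 stops, it rejects at most $4k$ indices, and its output is an $s$-fit with radius $4\nu$ at every other index.*

*(b) Suppose that $\mathcal E(r,k)$ holds and that some $r$-fit has radius $\nu$ at all but at most $k$ indices. Then the algorithm stops within*

$$n_{\max}=128p^2d_2\Gamma^2\Big(1+\log\big(1+\max_i\|y_i\|^2/\nu^2\big)\Big) \tag{15}$$

*iterations.*

*Proof.* By scaling, take $\nu=1$.

(a) A shrink step lowers $\operatorname{er}(\Sigma)=d_1-\operatorname{tr}T^{-2}$. A grow step replaces $T^{-2}$ by $T^{-1}(I-\frac\delta{1+\delta}uu^\top)T^{-1}$, so it raises $\operatorname{er}(\Sigma)$ by at most $\delta$. Hence $\operatorname{er}(\Sigma)\le17p$ throughout, and every iterate gives an $s$-fit with radii $\sqrt{q_i}$. The stopping rule now gives (a).

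(b) We first show that at every grow step,

$$u^\top Hu=\|H\|\ge K/p. \tag{16}$$

More than $K$ indices have $q_j>16$, so one of them has $\theta_j<1$. If $\theta_i>0$, optimality of the projection gives $\ell_i-\theta_i\ge\ell_j-\theta_j$. Then $1+q_i>17/e>5$. Thus $q_i\ge4$ on the support of $\theta$.

Let $X$ be the given $r$-fit, with tube defined by $(V,F)$. Call $i$ *good* if $\theta_i>0$, the radius of $X$ at $i$ is $1$, and (13) holds at $i$ for $X$ and $\widetilde X$. The good indices carry $\theta$-mass at least $K-2k=K/2$. For good $i$, (14) gives

$$\langle g_i,x_i\rangle=q_i-\langle a_i,y_i-S_ix_i\rangle\ge q_i-\sqrt{q_i}\ge q_i/2.$$

Since $\|T^{-1}\|\le1$ and $\|T^{-1}\Sigma^{1/2}\|\le1$, we also have

$$\|T^{-1}x_i\|\le\|T^{-1}\tilde x_i\|+\|x_i-\tilde x_i\|\le\sqrt{q_i}+\frac3\beta(1+\sqrt{q_i}).$$

These vectors $T^{-1}x_i$ lie at radius $1$ in the tube defined by $(T^{-1}V,T^{-1}F)$, which has size $r$. By Lemma 1(c), there is a single matrix $N$ with $\|N\|_{\rm F}^2\le2r$ such that

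$$T^{-1}x_i=Nw_i,\qquad\|w_i\|\le\|T^{-1}x_i\|+1\le6\sqrt{q_i}/\beta.$$

From $q_i/2\le\langle N^\top Tg_i,w_i\rangle$ we obtain $\|N^\top Tg_i\|^2\ge\beta^2q_i/144$. Summing over the good indices gives

$$2r\|H\|\ge\operatorname{tr}(N^\top HN)\ge\frac{\beta^2}{144}\cdot\frac45\cdot\frac K2,$$

which is (16).

Next consider the potential

$$\Phi(\Sigma)=\frac K{4p}\log\det(I+\Sigma)+f(\ell),\qquad f(\ell)=\max_{\theta\in\Theta}\Big(\langle\theta,\ell\rangle-\tfrac12\|\theta\|^2\Big).$$

The maximizer is the projection $\theta$ of $\ell$ onto $\Theta$. Since $f$ is the conjugate of a 1-strongly convex function, $f(\ell+h)\le f(\ell)+\langle\theta,h\rangle+\frac12\|h\|^2$. Let $h$ denote the change of $\ell$ in one step.

In a grow step, put $v_i=S_iTu$. Then $v_iv_i^\top\preceq S_iT^2S_i^\top\preceq\Gamma Q_i$, so $v_i^\top Q_i^{-1}v_i\le\Gamma$ and $\langle a_i,v_i\rangle^2\le\Gamma q_i$. By the Sherman–Morrison formula, $q_i$ decreases by

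$$\frac{\delta\langle a_i,v_i\rangle^2}{1+\delta v_i^\top Q_i^{-1}v_i},\qquad\text{where }\langle a_i,v_i\rangle=\langle Tg_i,u\rangle.$$

Since $\delta\Gamma\le1/2$, it follows that

$$-2\delta\Gamma\le h_i\le-\frac\delta2\cdot\frac{\langle Tg_i,u\rangle^2}{1+q_i}.$$

The log-determinant increases by $\log(1+\delta)\le\delta$. By (16), the change in $\Phi$ is at most

$$\frac{\delta K}{4p}-\frac{\delta K}{2p}+2d_2\delta^2\Gamma^2\le-\frac{\delta K}{8p}.$$

In a shrink step, concavity shows that the log-determinant decreases by at least $\delta\operatorname{er}(\Sigma)>16p\delta$. The new $Q_i$ dominates $(1-\delta)Q_i$, so $h_i\le2\delta$, and $f$ increases by at most $2\delta K$. The change in $\Phi$ is at most $-4\delta K+2\delta K$.

Thus every step lowers $\Phi$ by at least $\delta K/(8p)$. Since $\Phi\ge-K/2$ and $\Phi(0)\le K\log(1+\max_i\|y_i\|^2)$, the bound (15) follows. ∎

### 3.2 Removing the parameters

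We now construct the decoder of Theorem 2. Let $k_0$ be the least integer for which $(1,k_0)$ is admissible. For levels $j=0,\dots,\lceil\log_2d_2\rceil$, put $k_j=2^jk_0$, and let $r_j$ be the largest integer for which $(r_j,k_j)$ is admissible. The $r_j$ are nondecreasing.

Let $\nu_j$ be the least $\nu\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ for which Algorithm 1 with parameters $(r_j,k_j,\nu)$ stops within $n_{\max}$ iterations. Denote its output by $\widetilde X^{(j)}$. The algorithm stops at once when $\nu\ge\max_i\|y_i\|$, so this search takes polynomial time.

*Retain* level $j$ if $\nu_j<\nu_{j'}$ for all $j'<j$. Each column $i$ starts at level $0$. It moves from a retained level $a$ to the next retained level $a'$ if

$$\|\tilde x_i^{(a')}-\tilde x_i^{(a)}\|\le24\nu_a/\beta,$$

and it halts otherwise. The output $\hat x_i$ is the estimate at the last level reached.

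*Proof of Theorem 2.* Since $k_jL\ge2^jC_0d_1$, the events $\mathcal E(r_j,k_j)$ hold together with probability at least $1-2e^{-d_1}$. Fix an admissible $(r,k)$. We may assume $k\le d_2$. Choose $j$ with $k\le k_j<2k$, so that $r_j\ge r$. Put $\nu^*=\rho_r(X_0)/\sqrt r+\zeta_k+\varepsilon$.

By Lemma 1(a), $X_0$ is an $r_j$-fit with radius $\nu^*$ outside at most $k$ indices. Lemma 3(b) then gives $\nu_j\le2\nu^*$. Let $m$ be the last retained level with $m\le j$. Then $\nu_m\le\nu_j$.

By Lemmas 2 and 3(a), the move into a retained level $a'$ fails for at most $9k_{a'}$ columns. Hence all but $18k_j$ columns reach level $m$. Apply (13) on $\mathcal E(r_j,k_j)$ to $X_0$ and $\widetilde X^{(m)}$. Outside $6k_j$ indices, it gives

$$\|\tilde x_i^{(m)}-x_i\|\le\frac3\beta(\nu^*+4\nu_m)\le27\nu^*/\beta.$$

The values $\nu_a$ at least halve from one retained level to the next. The moves after level $m$ therefore have total length at most $48\nu_m/\beta\le96\nu^*/\beta$. This proves (12) outside $24k_j\le48k$ indices. ∎

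## 4 Proof of Theorem 1

Admissibility implies

$$\binom{d_2}k\le(ed_2/k)^k\le e^{2kL/C_0}. \tag{17}$$

Gaussian concentration gives $\mathrm P(\|z_i\|>2\sigma\sqrt L)\le e^{-L/2}$. By (17), with probability at least $1-e^{-kL/4}$, fewer than $k$ noise vectors are this large. We work on this event, on $\mathcal E(r,2k)$, and on the events of Lemmas 4 and 5 below. None of these events depends on $X_0$. Since $kL\le2C_0rd$, their intersection has the required probability.

Let $J_0$ be the set of indices that are corrupted or have large noise, so that $|J_0|\le2k$. Outside $J_0$, the matrix $X_0$ is an $r$-fit with radius $\nu$. By Lemma 3, the first stage stops in polynomial time.

Let $J$ consist of $J_0$, the at most $8k$ rejected indices, and the at most $2k$ exceptions to (13) for $X_0$ and $\widetilde X$. Then $|J|\le12k$, and $\|x_i-\tilde x_i\|\le15\nu/\beta$ for $i\notin J$. After the rejected columns are reset to zero, $\widetilde X$ is an $s$-fit with radius $4\nu$ at every index.

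Define $X'$ by $x_i'=x_i$ for $i\notin J$ and $x_i'=\tilde x_i$ for $i\in J$. By Lemma 1(b, c), $X'$ is feasible in (7) when $C_1$ is large enough. Therefore

$$M=\widehat X-X'\in\kappa(2C_1\nu,\,2C_1\nu\sqrt r).$$

This proves the column-wise bound. It remains to bound $\|M\|_{\rm F}$.

Let $z_i'$ be the projection of $z_i$ onto the ball of radius $2\sigma\sqrt L$. Then $y=\mathcal AX'+z'+\xi$, where $\xi_i=0$ for $i\notin J$ and $\|\xi_i\|\le5\nu$ for $i\in J$. Compare the objective values of $\widehat X$ and $X'$, and use $\langle\xi,\mathcal AM\rangle\le\|\xi\|^2+\frac14\|\mathcal AM\|^2$. This yields

$$\tfrac14\|\mathcal AM\|^2\le\|\xi\|^2+\langle z',\mathcal AM\rangle+\lambda\big(\|X'\|_*-\|X'+M\|_*\big). \tag{18}$$

Put $\omega=\nu\sqrt{rd/L}$. Each of $\nu\sqrt k$, $\|\xi\|$ and $\lambda\sqrt r$ is at most $C\omega$.

### 4.1 Bounding the quadratic form from below

**Lemma 4** *Assume (2) and (3). With probability at least $1-e^{-rd}$, all $t>0$ and all $M\in\kappa(t,t\sqrt r)$ satisfy*
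$$\|M\|_{\rm F}\le C\|\mathcal AM\|+Ct\sqrt{rd/L}.$$

For our error matrix, this gives

$$\|M\|_{\rm F}^2\le C\|\mathcal AM\|^2+C\omega^2. \tag{19}$$

### 4.2 Bounding the right-hand side of (18)

The next lemma fixes the constant $C_2$ in (7).

**Lemma 5** *Assume (3). With probability at least $1-e^{-rd}$, all matrices $M$ satisfy*
$$\langle z',\mathcal AM\rangle\le C_2\sigma\sqrt d\,\big(\|M\|_*+\sqrt r\|M\|_{\rm F}\big).$$

Write $X'=A+B$ as follows. Outside $J$, use the decomposition of $X_0$ that attains (6). On $J$, use the subspace part and the remainder from the tube of $\widetilde X$. Then $\operatorname{rank}A\le r+s$, and Lemma 1(e) gives

$$\|B\|_*\le R\sqrt{d_2}+4\nu\sqrt{s|J|}.$$

Let $M_2$ be obtained by projecting $M$ off the column space of $A$ on the left and off its row space on the right. Put $M_1=M-M_2$. Then $\operatorname{rank}M_1\le2(r+s)$ and $\|A+M_2\|_*=\|A\|_*+\|M_2\|_*$. By the triangle inequality,

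$$\|M\|_*+\|X'\|_*-\|X'+M\|_*\le2\|M_1\|_*+2\|B\|_*\le C\sqrt r\|M\|_{\rm F}+2\|B\|_*.$$

Inserting this and Lemma 5 into (18), we get

$$\tfrac14\|\mathcal AM\|^2\le C\omega^2+C\omega\|M\|_{\rm F}+2\lambda R\sqrt{d_2}.$$

Together with (19), this implies $\|M\|_{\rm F}^2\le C(\omega^2+\sigma R\sqrt{dd_2})$. Since $\omega^2\le8\sigma^2rd+2R^2d/L$, the bound (9) follows. ∎

### 4.3 Matrices with bounded columns

*Proof of Corollary 1.* The projection increases no column error, and it makes each one at most $2\alpha$. The full squared error is thus at most the right-hand side of (9) plus $48k\alpha^2$. It is also at most $4\alpha^2d_2$.

For (i), take $k=\lceil C_0rd/L\rceil$ and note that $\rho_r(X_0)\le R$. Dividing by $\alpha^2d_2$ gives the bound $C\min(1,\phi+\eta\sqrt\phi+\eta^2\phi)$. Now use $\min(1,\eta^2\phi)\le\eta\sqrt\phi$.

For (ii), take the least admissible $k$ and $R=\alpha/\sqrt d$. The right-hand side of (9) is then at most $C(\sigma^2rd+\alpha^2)$, and $1\le k\le C(rd_1/L+d_2e^{-L/C_0})$. ∎

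## 5 Discussion

In column-wise sketching, incoherence is needed only to limit the cost of $O(rd_1/L+d_2e^{-L/C_0})$ columns. The others can be recovered uniformly and in polynomial time, with an error governed by the noise and the distance to low rank.

The method has limitations. The decoder does not identify the set $J$. The estimator of Theorem 1 uses $\sigma$, which the estimator of [1] does not. The constants and the iteration bound (15) are large, and we make no claim about practical speed. We do not know whether (9) can be attained under (2) alone.

# Supplementary material

We use two standard facts [20, Lemma 6.3, Theorem 4.12 and its proof].

- *Symmetrization.* The supremum of a centered sum of independent terms is at most twice that of the sum with independent random signs. This holds in expectation and, with absolute values, in every $L^m$ norm.
- *Contraction.* In a sum with random signs, 1-Lipschitz functions vanishing at zero can be removed from the terms. This costs nothing for the expected supremum without absolute values, and a factor $2$ for $L^m$ norms with absolute values.

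## A Proof of Lemma 1

(a) Let $V$ be the column space of a minimizer in (6). Factor the remainder as $FW$ with $\|F\|_{\rm F}\le\sqrt r$ and $\|W\|_{1\to2}\le t$.

(b) Take $V+V'$ and $[F,\ F']$.

(c) Let $P$ be the orthogonal projection onto $V$, and put $N=[P,\ (I-P)F]$. If $x\in V+Fv$, then $x=N\binom xv$.

(d) Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue greater than $1$, and put $F=(I-P)\Sigma^{1/2}$. The size bound follows from $\min(\mu,1)\le2\mu/(1+\mu)$ for $\mu\ge0$.

(e) If $M=FW$, then $\|MD\|_*\le\|F\|_{\rm F}\|WD\|_{\rm F}\le\|F\|_{\rm F}\|W\|_{1\to2}\|D\|_{\rm F}$. ∎

## B Proof of Lemma 2

We may assume $k\le d_2$. Let $\psi(t)=\min(|t|,1)$. For a set $\Omega$ of $k$ indices, put

$$Z_\Omega=\sup_{\|M\|_{\rm mixed}\le\sqrt{8s}}\ \sum_{i\in\Omega}\sum_{l\le L}\Big(\mathrm E\,\psi(\langle b_{l,i},m_i\rangle)-\psi(\langle b_{l,i},m_i\rangle)\Big),$$

where $M$ has columns $m_i$, $i\in\Omega$. Let $\mathcal E(r,k)$ be the event that $Z_\Omega\le2\beta kL/3$ for all such $\Omega$.

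Suppose that two fits violate (13) at every index of some $\Omega$. Put $m_i=(x_i-x_i')/\|x_i-x_i'\|$. By Lemma 1(b), these unit vectors lie at radius $\beta/3\le1$ in a tube of size $2s$. By Lemma 1(c), $\|M\|_{\rm mixed}\le\sqrt{8s}$. Moreover,

$$\frac1L\sum_l\psi(\langle b_{l,i},m_i\rangle)\le\|S_im_i\|<\beta/3.$$

With (2), this gives $Z_\Omega>2\beta kL/3$. So (13) holds on $\mathcal E(r,k)$.

To estimate the probability, let $h_i=\sum_l\epsilon_{l,i}b_{l,i}$, where the $\epsilon_{l,i}$ are independent signs. Symmetrization and contraction give

$$\mathrm EZ_\Omega\le2\,\mathrm E\sup_M\sum_{i\in\Omega}\langle h_i,m_i\rangle\le2\,\mathrm E\sup_{\|F\|_{\rm F}\le\sqrt{8s}}\ \sum_{i\in\Omega}\|F^\top h_i\|.$$

As in the proof of the little Grothendieck inequality, we average over a standard Gaussian vector $g$:

$$\sum_i\|F^\top h_i\|=\sqrt{\tfrac\pi2}\ \mathrm E_g\sum_i|\langle h_i,Fg\rangle|\le\sqrt{\tfrac\pi2}\,\|F\|_{\rm F}\sup_{\|u\|\le1}\sum_i|\langle h_i,u\rangle|.$$

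By (2), $\mathrm E|\langle h_i,u\rangle|\le\sqrt L$ and $\mathrm E\|h_i\|^2\le Ld_1$. A second symmetrization and contraction bounds the expectation of the last supremum by

$$k\sqrt L+2\,\mathrm E\Big\|\sum_{i\in\Omega}\epsilon_ih_i\Big\|\le k\sqrt L+2\sqrt{kLd_1}.$$

By (8), for $C_0$ large enough,

$$\mathrm EZ_\Omega\le4\sqrt\pi\,kL\left(\sqrt{\frac sL}+2\sqrt{\frac{sd_1}{kL}}\right)\le\frac{\beta kL}3.$$

Changing one $b_{l,i}$ changes $Z_\Omega$ by at most $1$. The bounded differences inequality gives $\mathrm P(Z_\Omega>2\beta kL/3)\le e^{-2\beta^2kL/9}$. A union bound using (17) completes the proof. ∎

## C Proofs of Lemmas 4 and 5

Write $|||N|||=\|N\|_*+\sqrt r\|N\|_{\rm F}$. Suppose that a random matrix $G$ satisfies $\mathrm Ee^{\langle G,N\rangle}\le e^{\tau^2\|N\|_{\rm F}^2/2}$ for all $N$. We claim that

$$\Big\|\sup_{|||N|||\le1}|\langle G,N\rangle|\Big\|_{L^{rd}}\le C\tau\sqrt d. \tag{20}$$

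Let $Y$ be the supremum of $\langle G,N\rangle$ over matrices of rank at most $r$ and Frobenius norm $1$. This set has a $1/4$-net with at most $36^{(d+1)r}$ points [21, Lemma 3.1]. The difference between a point and its nearest net point splits into two matrices, each of rank at most $r$ and norm at most $1/4$. So $Y$ is at most twice the maximum over the net. The subgaussian moment bound then gives

$$\|Y\|_{L^{rd}}\le2\cdot36^{(d+1)/d}\cdot C\tau\sqrt{rd}.$$

The best rank-$r$ approximation of $G$ has Frobenius norm $Y$, and the remainder has spectral norm at most $Y/\sqrt r$. Hence $|\langle G,N\rangle|\le Y\,|||N|||/\sqrt r$, which proves (20).

*Proof of Lemma 5.* Condition on $z$, and let $G$ have columns $S_i^\top z_i'$. Then $\langle z',\mathcal AN\rangle=\langle G,N\rangle$, and (3) allows $\tau=2\gamma\sigma$. Apply (20) and Markov's inequality. ∎

*Proof of Lemma 4.* Let

$$Z=\sup_{|||N|||\le1}\frac1L\Big|\sum_{l,i}\big(|\langle b_{l,i},n_i\rangle|-\mathrm E|\langle b_{l,i},n_i\rangle|\big)\Big|.$$

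Symmetrize and contract, then apply (20) to the matrix with columns $L^{-1}\sum_l\epsilon_{l,i}b_{l,i}$, for which $\tau=\gamma/\sqrt L$. This gives $\|Z\|_{L^{rd}}\le C\sqrt{d/L}$. By Markov's inequality and (2), with probability at least $1-e^{-rd}$, all $N$ satisfy

$$\beta\sum_i\|n_i\|\le\sum_i\|S_in_i\|+C\sqrt{d/L}\ |||N|||.$$

Take $N=MD$ with $D=\operatorname{diag}(\|m_i\|)$. Lemma 1(e) gives $\|N\|_*\le t\sqrt r\|M\|_{\rm F}$, and clearly $\|N\|_{\rm F}\le t\|M\|_{\rm F}$. By the Cauchy–Schwarz inequality,

$$\beta\|M\|_{\rm F}^2\le\|M\|_{\rm F}\|\mathcal AM\|+Ct\sqrt{rd/L}\,\|M\|_{\rm F}.$$

Divide by $\|M\|_{\rm F}$. ∎

## D Proof of Theorem 3

The hypotheses imply $r\le\min(d_1,d_2)$. We use the inequality $\|X\|_{\rm mixed}\le\sqrt{\operatorname{rank}X}\,\|X\|_{1\to2}$ of [1, Lemma 1].

(a) Let $m=\lfloor(d_1-1)/L\rfloor$, so that $m\ge d_1/(2L)$. Any $m$ of the kernels $\ker S_i$ share a unit vector. Choose at most $r$ disjoint groups of at most $m$ columns that together cover $\min(d_2,rm)$ columns. Let $u_j$ be a shared unit kernel vector for group $j$. On group $j$, put $x_i=\alpha u_j=-x_i'$. On all other columns, put $x_i=x_i'=\alpha u_1$.

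(b) We use Assouad's argument, which works here for any $r\le\min(d_1,d_2)$. Define disjoint blocks of entries as follows.

- If $d_2\ge d_1$, each entry of the first $r$ rows is a block.
- If $d_2<d_1$, take $r$ disjoint groups of $\lfloor d_2/r\rfloor$ columns. Each row of each group is a block.

In both cases there are $n\ge rd/2$ blocks of equal size, and their entries are spread evenly over at least $d_2/2$ columns. Let $E_h$ be the indicator of block $h$, scaled to Frobenius norm $1$. With independent signs $\epsilon_h$, put

$$X_0=t\sum_h\epsilon_hE_h,\qquad t^2=\min\Big(\frac{\sigma^2}4,\ \frac{\alpha^2d_2}{2n}\Big).$$

Then $\operatorname{rank}X_0\le r$ and $\|X_0\|_{1\to2}\le\alpha$. We may assume $\sigma>0$. By (2), flipping one sign changes the joint law of the sensing vectors and the data by Kullback–Leibler divergence at most $2t^2/\sigma^2\le1/2$. By Pinsker's inequality, the decoder misses the sign of each nonzero entry with probability at least $1/4$.

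Therefore, with probability at least $1/8$, it misses at least $1/8$ of these signs. Any $d_2/32$ columns contain at most $1/16$ of the nonzero entries. So the trimmed loss is then at least $nt^2/16$. Some fixed choice of signs also achieves this probability.

(c) It suffices to obtain the largest of the three terms. The term $\sigma^2rd$ follows from (b) with $\alpha$ large.

For the term $R^2d/L$, we choose unit vectors $u_i\in\ker S_i$ whose span has dimension $r'\le6Ld_2/d$.

- If $d_2\ge d_1$, choose them in a fixed subspace of dimension $L+1$.
- If $d_2<d_1$, use $\lceil d_2/m\rceil\le3Ld_2/d_1$ groups as in (a).

Let $X$ have columns $Ru_i/\sqrt{r'}$. Then $\|X\|_{\rm mixed}\le R$, and $X$ and $-X$ produce the same data. Any estimate is at distance at least $R/\sqrt{r'}$ from one of these two matrices in at least half of the columns. So for one of them, the trimmed loss is at least $cR^2d/L$ with probability at least $1/2$.

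For the term $\sigma R\sqrt{dd_2}$, assume $\sigma>0$ and put $\tau=R\sqrt{d_2/d}/\sigma$. This term equals both $\tau\sigma^2d$ and $R^2d_2/\tau$. If $\tau<1$, it is at most $\sigma^2rd$. If $\tau>\min(d_1,d_2)$, it is at most $R^2d/d_1\le R^2d/L$. Otherwise, apply the construction in (b) with rank $\lfloor\tau\rfloor$ and $\alpha=R/\sqrt{\lfloor\tau\rfloor}$. The resulting matrices have mixed norm at most $R$, and the lower bound is $c\,\sigma R\sqrt{dd_2}$. ∎
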